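# Separability, Weak Sensors and the Kesten–Stigum Threshold for Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each variable in a dynamic Bayesian network either takes a fresh value or is influenced by one randomly chosen variable from the previous time slice. Such separable models allow exact prediction. When can they also be monitored, in the sense of sampling the whole current state from its posterior to any desired accuracy? Let $\lambda<1$ bound the probability that a variable is influenced, and let $\kappa$ bound the expected number of variables it influences. For sufficiently weak sensors, monitoring takes polynomial time on all evidence if $\kappa<1$, and on evidence generated by the model if $\kappa\lambda<1$. The second result needs the squared sensor strength, times the largest single influence, to be at most inversely logarithmic in the model size and the inverse error. Neither result restricts degree or treewidth.

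Both thresholds are sharp, even for much weaker sensors. If $\kappa>1$, monitoring on all evidence is NP-hard. If $\kappa\lambda>1$, monitoring on typical evidence is intractable for variables with polynomially many values, assuming that sparse parity-check codes are exponentially hard to decode.

## 1 Introduction

Dynamic Bayesian networks (DBNs) describe large systems compactly, but their graphs do little to help with inference. After a few time steps every variable is correlated with every other. Pfeffer [Pfe01] found a different kind of structure that does help. In a *separable* model, a variable listens to one parent at a time, selected at random. Marginal probabilities can then be propagated exactly, however dense the graph is.

That result solves the prediction problem, and it fails once there are observations. Pfeffer asked whether separability could be combined with the analysis of Boyen and Koller [BK98] to support approximate monitoring. He later gave experimental support for this, and an error bound for two hidden binary variables [Pfe06]. Asavathiratham [Asa06] also asked whether separable models admit faster inference.

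This paper answers the question for models with noisy dynamics and weak sensors. The answer depends on two numbers describing the flow of information. A variable receives influence with probability at most $\lambda<1$, and passes influence to at most $\kappa$ variables on average. Under the conditions on the sensors stated in Section 2, there are three regimes.

| | All evidence | Typical evidence |
|---|---|---|
| $\kappa<1$ | polynomial time | polynomial time |
| $1<\kappa<1/\lambda$ | NP-hard | polynomial time |
| $\kappa>1/\lambda$ | NP-hard | hard, under a decoding assumption |

The main result is the middle row. There a variable can have exponentially many descendants, and the sensors on them can combine to impose arbitrary logical constraints. Nevertheless, the evidence that the system actually produces can be handled.

The key idea is to write the log-likelihood of future evidence as a sum of terms, and follow these terms backward in time. Because of separability, terms involving one variable grow by a factor of at most about $\kappa$ per step, while interaction terms shrink by a factor of about $\kappa\lambda$. So only the one-variable terms can cause trouble. On typical evidence they behave like martingales, and their variance is also governed by $\kappa\lambda$.

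## 2 Separable Systems and Monitoring

Consider state variables $X_1,\ldots,X_n$, each with at most $q$ values, and a known initial state $X^0$. Given $X^{t-1}=x$, the variables $X_i^t$ are independent, with distributions

$$p_i(\cdot)=\Big(1-\sum_j\gamma_{ij}\Big)P_i(\cdot)+\sum_j\gamma_{ij}P_{ij}(\cdot\mid x_j). \tag{1}$$

Here $\gamma_{ij}\ge0$ is the probability that $j$ influences $i$. This is the model of [Pfe01, Section 4.1], with the part that ignores the past written separately. At each time $t\ge1$, a sensor on variable $i$ independently produces a reading from a distribution $g_i(\cdot\mid X_i^t)$ on a finite set. An unobserved variable has a constant sensor.

**Definition 2.1:** The system has *parameters* $(\lambda,\kappa,\alpha,\theta)$ if, for all $i$ and $j$, all readings $y$, and all values $v,v'$,

$$\sum_j\gamma_{ij}\le\lambda,\qquad \sum_i\gamma_{ij}\le\kappa,\qquad \gamma_{ij}\le\alpha\le1,\qquad g_i(y\mid v)\le e^\theta g_i(y\mid v').\quad ∎$$

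**Definition 2.2:** A *monitor* is a randomized algorithm that is given the system and the readings up to time $T$, and outputs a state. Its *error* is the total variation distance between its output distribution and the posterior distribution of $X^T$. Its *average error* is the expected error when the readings are generated by the system. ∎

Repeated runs of a monitor give the posterior probability of any event, including every marginal.

**Theorem 2.3:** *Fix $0<\lambda<1$ and $\kappa>0$ with $\kappa\lambda<1$. There are a constant $c>0$ and a monitor with the following properties, for every system with $\theta\le c$, every $T$, and every $\varepsilon\in(0,1/2)$. The monitor uses the readings from the last $O(\log(n/\varepsilon))$ steps, and runs in time polynomial in the size of the system and $1/\varepsilon$.*

*(a) If $\kappa<1$, its error is at most $\varepsilon$ on all evidence.*

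*(b) If $\alpha\theta^2\log(nq/\varepsilon)\le c$, its average error is at most $\varepsilon$.*

When $q$ and $1/\varepsilon$ are polynomial in $n$, part (b) allows sensors of constant strength if each single influence is $O(1/\log n)$. It allows $\theta$ of order $1/\sqrt{\log n}$ with no further condition on $\gamma$. In both cases the readings can carry on the order of $n\theta^2$ nats per step, so the posterior can be very far from the prediction.

The converse for typical evidence needs an assumption of average-case hardness.

**Assumption 2.4:** There are constants $k$, $p\in(0,1/2)$ and $c_0>0$, and for infinitely many $\ell$ a binary matrix $H$, with the following properties. $H$ has $\ell$ columns, at most $\ell$ rows, and at most $k$ ones in each row and column. Let $e$ consist of $\ell$ independent bits, each equal to 1 with probability $p$. Then some function recovers $e$ from $He \bmod 2$ with probability $1-o(1)$. However, every family of polynomial-size randomized circuits does so with probability at most $2^{-c_0\ell}$ for large $\ell$. ∎

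The natural candidates are random low-density parity-check codes [Gal62] with large $k$, at noise levels that optimal decoding tolerates but iterative decoding does not. The assumption is unproved. It is an exponential form of the sparse decoding assumptions used in cryptography, such as those of [Ale03].

**Theorem 2.5:** *Fix $0<\lambda<1$ and $\kappa$. The following hold even for systems with $\alpha,\theta\le n^{-\Omega(1)}$, and with $T$ and all alphabets of size polynomial in $n$.*

*(a) If $\kappa>1$, no polynomial-time monitor has error at most $1/3$ on all evidence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) If $\kappa\lambda>1$ and Assumption 2.4 holds, no polynomial-time monitor has average error at most $1/3$.*

The product $\kappa\lambda$ has a simple interpretation. Picture a tree in which each variable has $d$ children, each copying it with probability $\lambda$, so that $\kappa=d\lambda$. After $r$ steps there are about $\kappa^r$ copies of the root among $d^r$ variables. Weak sensors on these variables give a signal of size $\theta\kappa^r$, against noise of size $d^{r/2}$. The ratio is $\theta(\kappa\lambda)^{r/2}$.

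### 2.1 Comparison to Other Results

On a tree, $\kappa\lambda=d\lambda^2=1$ is the Kesten–Stigum threshold [KS66]. Janson and Mossel [JM04] showed that it determines whether very noisy observations of distant leaves are informative about the root. That is a statistical threshold, and inference on a tree is easy on both sides of it. Here the same quantity is a computational threshold, for arbitrary graphs.

The bounds of [BK98] and [Pfe06] control the error of a fixed factored approximation, and do not provide a way to make it arbitrarily small in polynomial time. Rebeschini and van Handel [RvH15] bound the local error of a block particle filter, independently of the dimension. They allow non-separable dynamics, but require bounded neighborhoods and weak interactions. Theorem 2.3 allows $\lambda$ to be arbitrarily close to 1, and controls the joint distribution.

Conditions for rapid mixing of Gibbs sampling, such as that of Hayes [Hay06], are usually applied uniformly over the evidence. Theorem 2.5(a) shows that no such argument can cover the systems with $\kappa>1$. It refines the general hardness of approximate inference due to Dagum and Luby [DL93].

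The proofs borrow three ideas. The norm in Section 3 is of the kind used for cluster expansions [KP86]. Shortening a sum by sampling its terms is Maurey's method [Pis81]. The use of anonymous messages to reveal only a sum, in Section 5, comes from Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS06].

## 3 Exploiting Separability in Variable Elimination

Let us first fix constants, all depending only on $\lambda$ and $\kappa$. Choose $a\ge8$ so large that $b=1+\lambda a$ and $\mu=b/a$ satisfy $b\ge2$, $\mu<1$ and $\kappa\mu<1$. Put $D=2/(1-\mu)$. Choose $0<\sigma<1/10$ so small that $2D\sigma<1$,

$$(1+3\sigma)\mu<1-1/D,\qquad \kappa\mu\sigma/2+3D\kappa\sigma^2/\mu<\sigma/2, \tag{2}$$

and $\omega=(e^{2\sigma}+2D\sigma)/(1-2D\sigma)$ satisfies $\omega\lambda<1$ and $\omega^2\kappa\lambda<1$. If $\kappa<1$, require $\omega\kappa<1$ as well. Put $\delta=\sigma/(2a)$, and assume $\theta\le\delta/4$.

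### 3.1 One Time Step

A *leg* at variable $i$ is either a *raw* leg $f(x_i)$ or an *averaged* leg $p_i(f)=\sum_vp_i(v)f(v)$, where $|f|\le1$. A *term* is a real coefficient times a product of legs. Several legs may be at the same variable, and the *degree* of a term is its number of legs. An *expansion* is a countable sum of terms.

The *shadow* of an expansion is the power series obtained by taking absolute values of the coefficients, and replacing every leg at $i$ by an indeterminate $z_i$. For a series $M$ with nonnegative coefficients, the *load* of $i$ at a point $z$ is $z_i\partial_iM(z)$. Write $\|M\|_r$ for the largest load at $(r,\ldots,r)$. If every monomial has degree at least two, then

$$\|M\|_r\le(r/a)^2\|M\|_a\qquad(r\le a). \tag{3}$$

Suppose $F$ has an expansion with raw legs, and we want one for $\log E[e^{F(X^t)}\mid X^{t-1}=x]$. We proceed in two stages.

The first stage eliminates the variables in the order $i=n,\ldots,1$. Let $U_i$ be the sum of the current terms that have a leg at $i$, and let $E_i$ average $x_i$ over $p_i$. Replace $U_i$ by

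$$\log E_ie^{U_i}=\sum_{m\ge1}\frac{(-1)^{m+1}}m\Big(\sum_{k\ge1}\frac{E_i[U_i^k]}{k!}\Big)^m. \tag{4}$$

In each product, $E_i$ merges the raw legs at $i$ into one averaged leg. We pad with legs $p_i(1)$ to keep the degree unchanged. If $U_i$ has shadow $S$, then (4) has shadow $\psi(S)$, where

$$\psi(s)=-\log(2-e^s)=s+\chi(s).$$

The series $\chi$ has nonnegative coefficients and starts in degree two. It satisfies $\chi'(s)\le3s$ for $0\le s\le1/10$.

The second stage uses separability. By (1), an averaged leg $p_i(f)$ equals a constant of absolute value at most 1, plus the sum over $j$ of $\gamma_{ij}$ times a raw leg at $j$ in the previous slice. We substitute this and multiply out. The new shadow is bounded, coefficient by coefficient, by the result of substituting $1+\sum_j\gamma_{ij}z_j$ for $z_i$.

**Lemma 3.1:** *Let $M$ have nonnegative coefficients and only monomials of degree at least two, with $\|M\|_a\le\sigma/2$. Start from $\delta\sum_iz_i+M$. For $i=n,\ldots,1$, let $M^{(i)}$ be the part of the current series divisible by $z_i$, and replace it by $\psi(M^{(i)})$. Then substitute $1+\sum_j\gamma_{ij}z_j$ for each $z_i$, and let $M'$ be the part of degree at least two.*

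*Then $\|M'\|_a<\sigma/2$. Also $M^{(i)}(\mathbf 1)\le\sigma$, and the matrix $B_{ij}=\partial_jM^{(i)}(\mathbf 1)$ has row and column sums at most $D\sigma$.*

**Proof:** We evaluate the series at a moving point. All coordinates start at $a$, and $z_i$ is lowered to $b$ when $i$ is eliminated. Initially every load is at most $a\delta+\sigma/2=\sigma$.

Suppose this still holds just before $i$ is eliminated. The value of $M^{(i)}$ is at most the load of $i$, and hence at most $\sigma$. Let $m_{ij}$ be the load of $j$ in $M^{(i)}$. Lowering $z_i$ multiplies each monomial of $M^{(i)}$ by at most $\mu$, and applying $\psi$ multiplies its loads by at most $1+3\sigma$. By (2), the total load of $j$ falls by at least $m_{ij}/D$. So all loads stay at most $\sigma$, and

$$\sum_im_{ij}\le D\sigma .$$

This bounds the column sums of $B$. Since $k\le2^k$ and all coordinates are at least 2, row $i$ of $B$ sums to at most $M^{(i)}(2,\ldots,2)\le\sigma$.

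After the first stage the series is $\delta\sum_i z_i+M+N$, where $N=\sum_i\chi(M^{(i)})$. We have $\|N\|_b\le\max_j\sum_i3\sigma m_{ij}\le3D\sigma^2$. The linear part contributes nothing to $M'$. At $(a,\ldots,a)$ each substituted coordinate is at most $b$, so the chain rule and (3) give

$$\|M'\|_a\le\frac{\kappa a}{b}\,\|M+N\|_b\le\kappa\mu\|M\|_a+3D\kappa\sigma^2/\mu<\sigma/2.\quad ∎$$

### 3.2 Calm Evidence

Lemma 3.1 says nothing about the new terms of degree one. To control these we need a condition on the evidence. From here on, *evidence* means the values of any subset of the readings at times $1,\ldots,T$. Define

$$V_t(x)=\log P(\text{evidence after time }t\mid X^t=x).$$

**Definition 3.2:** Evidence is *calm* if, for each $1\le t\le T$, there is a state $x$ such that changing any one coordinate of $x$ changes $V_t(x)$ by at most $\delta/4$. ∎

One state per time step is enough, and we do not need to know which state it is.

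**Lemma 3.3:** *There are nonnegative matrices $C_1,\ldots,C_T$, not depending on the evidence and with row and column sums at most $\omega$, with the following property. For calm evidence and any $0\le s<T$, the posterior processes started from two states at time $s$ can be coupled so that*

$$d^t\le C_t\gamma\, d^{t-1}\qquad(s<t\le T),$$

*where $d_i^t$ is the probability that they disagree about $X_i^t$.*

**Proof:** Put $M_T=0$ and $M_{t-1}=M_t'$, as in Lemma 3.1. These series do not depend on the evidence. We show by backward induction that

$$V_t(x)=\text{constant}+\sum_ih_i(x_i)+G_t(x),$$

where $G_t$ has an expansion whose shadow is bounded by $M_t$. This holds for $V_T=0$.

Suppose it holds for some $t\ge1$. By (3), changing one coordinate changes $G_t$ by at most $2\|M_t\|_1\le\sigma/a^2\le\delta/4$. Shift each $h_i$ to vanish at the state given by calmness. Then $|h_i|\le\delta/2$. Now add the log-likelihoods of the readings at time $t$, to obtain a function $F_t$. After shifting constants again, we still have $|h_i|\le\delta$. Apart from its constant, $F_t$ therefore has shadow bounded by $\delta\sum_i z_i+M_t$.

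Both stages are monotone in the coefficients of the shadow. So Lemma 3.1 shows that the series (4) converge absolutely. Since $V_{t-1}(x)=\log E[e^{F_t(X^t)}\mid X^{t-1}=x]$, collecting the terms of degree at most one proves the claim for $t-1$.

To construct the coupling, generate $X_1^t,\ldots,X_n^t$ in order, coupling each variable optimally. The posterior distribution of $X_i^t$, given everything generated earlier, is proportional to $p_ie^{U_i}$. Here $|U_i|\le\sigma$, and $U_i$ has raw legs at variables $j\le i$ and averaged legs at variables $j>i$.

We use two elementary facts. First, reweighting two distributions by the same $e^U$, with $|U|\le\sigma$, multiplies their total variation distance by at most $e^{2\sigma}$. This follows by reweighting their common part. Second, changing $U$ by at most $\Delta$ everywhere moves the reweighted distribution by at most $\Delta$. This follows by differentiating along the change.

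The expected distance between the two copies of $p_j$ is at most $(\gamma d^{t-1})_j$. An averaged leg changes by at most twice this distance, and a raw leg changes by at most 2 when its variable disagrees. Therefore, with $B$ the matrix of Lemma 3.1 for $M_t$,

$$d^t\le e^{2\sigma}\gamma d^{t-1}+2B\gamma d^{t-1}+2Bd^t .$$

Take $C_t=(I-2B)^{-1}(e^{2\sigma}I+2B)$. ∎

### 3.3 The Algorithm

The expansions above are infinite, but random samples of their terms can stand in for them. I ignore numerical rounding, since only inverse polynomial accuracy is needed.

**Lemma 3.4:** *For calm evidence and any given $X^0$, the trajectory $X^1,\ldots,X^T$ can be sampled from its posterior with total variation error $\varepsilon$, in time polynomial in the size of the system, $T$ and $1/\varepsilon$.*

**Proof:** Fix a tolerance $\zeta$, and a point $z$ with all coordinates at least 2. The *weight* of a term is the value of its shadow at $z$. To *shorten* an expansion of total weight $w$, draw $J$ terms independently with probabilities proportional to their weights, and rescale each to have weight $w/J$. Discard any of degree greater than $\log_2(2w/\zeta)$.

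Before discarding, this is an unbiased estimate of both the expansion and its shadow. The terms of high degree contribute at most $\zeta/2$ to the value of the original expansion. Apply Hoeffding's inequality to the $n$ loads, and to the values at the at most $q^{2n}$ pairs of consecutive states. For $J$ polynomial in $n,q,w$ and $1/\zeta$, the following hold with probability at least $1-\zeta$. The value changes by at most $\zeta$ everywhere, and no load of the terms of degree at least two increases by more than $\zeta$.

Now run the backward recursion from the proof of Lemma 3.3. After each elimination, shorten all the terms of (4) other than $E_iU_i$, at the moving point of Lemma 3.1. After each substitution, shorten the result at $(a,\ldots,a)$. Keep the constant separately, and center each $h_i$ so as to minimize its maximum absolute value.

The total weights are $O(n)$, and terms can be drawn without listing them. For (4), choose $m$, then the $m$ exponents, and then terms from the finite list $U_i$, stopping if the degree limit is passed. For the substitution, choose a term according to the total weight it produces, and treat its legs independently.

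Shortening adds at most $n\zeta$ to each load during the first stage, and $\zeta$ during the second. The inequalities (2) are strict. So if $n\zeta$ is small enough, the proof of Lemma 3.1 still keeps the norm of the terms of degree at least two below $\sigma/2$.

The map $F\mapsto\log Ee^F$ does not increase uniform distances. Every computed function is therefore within $\Delta=(n+1)T\zeta$ of the exact one. If $\Delta\le\delta/8$, calmness gives

$$|h_i|\le\delta/4+2\Delta+\delta/4+\theta\le\delta,$$

and the recursion can continue. If any of these bounds fails, the algorithm stops with an arbitrary output.

Finally, generate the variables forward in time, with probabilities proportional to $p_ie^{U_i}$, using the computed $U_i$. Each conditional distribution has error at most $\Delta$. Including the probability that a shortening fails, the total error is at most $nT\Delta+(n+1)T\zeta$. An inverse polynomial $\zeta$ makes this at most $\varepsilon$. ∎

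## 4 Observations

It remains to show that the evidence is calm. We add the readings one at a time. As long as the evidence so far is calm, Lemma 3.3 limits the effect of the next reading.

**Lemma 4.1:** *There is a constant $c_1>0$ such that the following hold when $\theta\le c_1$. If $\kappa<1$, all evidence is calm. In general, from any initial state, the readings up to time $T$ are calm with probability at least*

$$1-2nTq\exp\!\big(-c_1/(\alpha\theta^2)\big).$$

**Proof:** Order the readings by time, and then by variable. The empty evidence is calm. Fix a time $s$ and two states $x,x'$ that differ only in coordinate $j$. Adding a reading $y$ at variable $i$ and time $t>s$ changes $V_s(x')-V_s(x)$ by

$$\log\frac{Q'(y)}{Q(y)} .$$

Here $Q$ and $Q'$ are the distributions of this reading, given the earlier readings and given $X^s=x$ or $X^s=x'$.

Suppose the earlier readings are calm. By Lemma 3.3, the two conditional distributions of $X_i^t$ are within total variation distance

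$$\Gamma_i^t=(C_t\gamma\cdots C_{s+1}\gamma)_{ij}.$$

The range of $g_i(y\mid\cdot)$ has length at most $e^\theta-1\le2\theta$ times its minimum. So both $Q'/Q$ and $Q/Q'$ are within $\xi_i^t=2\theta\Gamma_i^t$ of 1, and the change has absolute value at most $\xi_i^t$. Writing $r=t-s$, the bounds on column and row sums give

$$\sum_i\Gamma_i^t\le(\omega\kappa)^r,\qquad \max_i\Gamma_i^t\le\alpha\,\omega^r\lambda^{r-1}. \tag{5}$$

If $\kappa<1$, the sum of all the $\xi_i^t$ is $O(\theta)$, which is at most $\delta/4$ for small $\theta$. By induction, every initial segment of the evidence is calm.

In general, multiplying the two bounds in (5) gives

$$\sum_{i,t}(\xi_i^t)^2\le\frac{4\alpha\theta^2}{\lambda}\sum_{r\ge1}(\omega^2\kappa\lambda)^r=K\alpha\theta^2,$$

for a constant $K$. Take $x$ to be the true state $X^s$, and let $x'$ be obtained by setting coordinate $j$ to a value $v$. Given $X^s$ and the earlier readings, the next reading really has distribution $Q$. The conditional mean of the change is thus $-\mathrm{KL}(Q\|Q')$. Since relative entropy is at most $\chi^2$ divergence, this mean lies between $-(\xi_i^t)^2$ and 0.

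Stop at the first reading that makes the evidence cease to be calm. This is a stopping time, because calmness depends only on the readings. For small $\theta$, the conditional means sum to at most $\delta/8$ in absolute value. The bounds $\xi_i^t$ are not random. By the Azuma–Hoeffding inequality, the stopped value of $|V_s(x')-V_s(x)|$ exceeds $\delta/4$ with probability at most

$$2\exp\!\big(-\delta^2/(128K\alpha\theta^2)\big).$$

If we do stop, then for some $s$ every state fails the test in Definition 3.2, including $X^s$. A union bound over $s$, $j$ and $v$ completes the proof. ∎

**Proof of Theorem 2.3:** Choose $T_0=O(\log(n/\varepsilon))$ with $n(\omega\lambda)^{T_0}\le\varepsilon/3$. If $T\le T_0$, run the algorithm of Lemma 3.4, with accuracy $\varepsilon/3$, from the initial state. Otherwise, run it on the last $T_0$ steps, from an arbitrary state.

In the second case, the true posterior is a mixture of the posteriors obtained by starting this window in different states. If the readings in the window are calm, Lemma 3.3 puts any two of these within $n(\omega\lambda)^{T_0}$ of each other. So in both cases the error on calm evidence is at most $2\varepsilon/3$.

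Lemma 4.1 now gives (a). For (b), apply it conditionally on the true state at the start of the window. For small enough $c$, the readings fail to be calm with probability at most $2nT_0q\,(\varepsilon/nq)^{c_1/c}\le\varepsilon/3$. ∎

## 5 Beyond the Thresholds

Both parts of Theorem 2.5 use a simple separable system, which I call a *cascade*. Its variables are arranged in layers of sizes $m_{r+1}=\lceil\kappa m_r/\lambda\rceil$. A variable in layer $r+1$ copies any given variable of layer $r$ with probability $\kappa/m_{r+1}$, and otherwise takes a special value, *blank*. The row sums of $\gamma$ are at most $\lambda$, and the column sums are at most $\kappa$.

All variables start out blank, and only the last layer has informative sensors. We take $T$ to be the first time at which non-blank values can reach that layer. The earlier readings are then independent noise, and can be ignored.

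### 5.1 Arbitrary Evidence

**Proof of Theorem 2.5(a):** Take a 3-CNF formula with $\ell$ clauses. Each propositional variable becomes a fair coin with no parents. Each clause becomes a variable that selects each of its literals with probability $\lambda/(3\ell)$. It takes the value 1 if it selects a true literal, and is blank otherwise.

Each clause variable feeds its own cascade of $R$ layers. The first layer has $\ell^2$ variables, each copying the clause variable with probability $\kappa/\ell^2$. A sensor in a last layer fires with probability $e^\theta/3$ on the value 1, and $1/3$ on a blank. Take $\theta=1/\ell$, and $R=O(\log\ell)$ with $\theta\kappa^R\ge\ell^2$. The system has polynomial size.

Let the evidence be that all these sensors fire. Setting a clause variable to 1 multiplies the likelihood by $F=E[e^{\theta N}]$, where $N$ is the resulting number of ones in its last layer. By Jensen's inequality, $F\ge e^{\ell^2}$.

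Consider the event that every cascade has a 1 in its last layer. If the formula is unsatisfiable, this event is impossible. If it is satisfiable, the event fails with posterior probability at most

$$\frac{\ell F^{\ell-1}}{2^{-3\ell}(\lambda/3\ell)^\ell F^\ell}=o(1).$$

A monitor with error at most $1/3$ distinguishes the two cases. ∎

### 5.2 Typical Evidence

When $\kappa\lambda>1$, the sensors of a cascade can detect the descendants of a single variable. The difficulty is that the number of descendants is random, and can serve to identify their source. To disguise this number we need a fact about branching processes.

**Lemma 5.1:** *Let $N_r$ be a branching process with $N_0=1$ and Poisson offspring of mean $\kappa>1$. Then $E[1/N_r;\,N_r>0]$ decreases exponentially in $r$, and $E[\,|\log(N_r/\kappa^r)|;\,N_r>0]$ is bounded.*

**Proof:** If $N$ is Poisson with mean $m$, and $u\ge1$, then

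$$E\frac1{N+u}=\int_0^1 s^{u-1}e^{m(s-1)}\,ds\le\frac1{m+u-1}.$$

Put $\phi(0)=0$, and $\phi(j)=1/(j+u)$ for $j\ge1$. Then

$$\frac{E[\phi(N_{r+1})\mid N_r=j]}{\phi(j)}\le\frac{j+u}{\kappa j+u-1}-e^{-\kappa j}.$$

The right side is below 1 for $j>1/(\kappa-1)$, and tends to $1/\kappa$ as $j$ grows. For large $u$ it is also below 1 for the finitely many other $j$. So its supremum is below 1, which proves the first claim.

Next, $|\log s|\le|s-1|/\sqrt s$ and $E[1/N;\,N>0]\le2/m$. By Cauchy–Schwarz, $E[\,|\log(N/m)|;\,N>0]\le\sqrt{2/m}$. Apply this with $m=\kappa N_r$ and sum over the generations, using the first claim. ∎

**Proof of Theorem 2.5(b):** Let $H$ be as in Assumption 2.4. We will build a system whose state determines a random vector $e$, and whose readings reveal nearly all of $He$ and little else. The construction uses large constants $A$, $L$ and $R_0$, chosen in that order.

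*The system.* Use one cascade with layers $0,\ldots,R+1$, where $m_0=\ell^2$ and $R=\lceil R_0\log\ell\rceil$. The non-blank values are *packets*. A packet belongs to a column or a row of $H$, and carries *tokens*. A packet of column $i$ has one token for each row $j$ with $H_{ji}=1$. A packet of row $j$ has two tokens for that row.

Each token independently has a uniform *label* in $\{1,\ldots,\ell^2\}$, and a *volume* whose logarithm has density $e^{-|u|/L}/(2L)$. Volumes are clipped to $[1/Z,Z]$, where $Z=\ell^{2L}$, and rounded to a grid of spacing $1/(\ell m_{R+1})$. There are polynomially many possible packets.

Let $s=P(N_R>0)$, which is bounded away from zero, and define $\nu$ by $(1-e^{-2\nu})/2=p$. The variables of layer 0 have no parents. Each holds a random packet of any given column with probability $\nu/(sm_0)$, holds one of any given row with probability $A/(sm_0)$, and is otherwise blank.

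A sensor in the last layer reports a uniformly chosen pair of a row and a label, together with a random sign. The mean of the sign is $\theta/(8Z)$ times the total volume of the matching tokens in its packet, or zero for a blank. Take $\theta=1/\ell$. This system has the required parameters. Let $Y$ be the readings at time $T$, and let $e_i$ be the parity of the number of distinct packets of column $i$ in the last layer.

*An ideal experiment.* Give each column a Poisson($\nu$) number of *families*, and each row a Poisson($A$) number, all independently. Let $e_i$ be the parity of the number of families of column $i$. These are independent bits of mean $p$.

Each family has a random packet, without clipping or rounding, and an independent size $\kappa^RW$ distributed as $N_R$ given $N_R>0$. The *loudness* of a token is its volume times the $W$ of its family. Generate $m_{R+1}$ independent readings. Each has a uniform pair, and a sign whose mean is

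$$\frac{\kappa^{R+1}\theta}{8Zm_{R+1}}\times(\text{total loudness at that pair}), \tag{6}$$

capped at 1.

The distributions of $(e,Y)$ in the real and ideal experiments differ by $o(1)$ in total variation. To see this, recall that a binomial distribution with success probability $\pi$ is within $\pi$ of the Poisson distribution with the same mean [BH84]. Apply this to the number of non-blank variables in each layer, given the previous one. The expected error for layer $r$ is $O(\ell\kappa^r/m_r)=O(\lambda^r/\ell)$. So, with total error $O(1/\ell)$, the packets start independent branching processes, and those alive in layer $R$ are the families. Given layer $R$, the real readings follow (6), except for clipping and rounding.

The expected number of tokens is $O(\ell)$. With probability $1-o(1)$, no volume is clipped and no two tokens of a row share a label. If $R_0$ is large, Lemma 5.1 shows that every family also survives to the last layer with probability $1-o(1)$. Rounding changes the distribution of the readings by $O(1/\ell)$. From now on, $P$ denotes the ideal experiment.

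*The readings reveal nearly all of $He$.* For each pair, add the signs reported with it. With probability $1-o(1)$, every sum is within $\sqrt{m_{R+1}}\log\ell$ of its conditional mean. That mean is zero if the pair has no token. If it has a token with $W\ge1/\ell$ and volume at least $1/Z$, the mean is at least

$$\ell^{-3}\min\{m_{R+1},\ \kappa^{R+1}\theta/(8Z^2\ell)\}.$$

Now $\kappa^R/\sqrt{m_{R+1}}=\Omega((\kappa\lambda)^{R/2}/\ell)$. Because $\kappa\lambda>1$, a large enough $R_0$ lets us detect all such tokens, with no false detections. By Lemma 5.1, the expected number of families with $W<1/\ell$ is $O(\ell/\log\ell)$.

The number of tokens of row $j$ has parity $(He)_j$. So, with probability $1-o(1)$, $Y$ determines $He$ with $o(\ell)$ errors. Apply the recovery function of Assumption 2.4 to every vector this close to the estimate. We obtain a list $\mathcal L(Y)$ of size $2^{o(\ell)}$ that contains $e$ with probability $1-o(1)$. The list is used only in the analysis.

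*The readings reveal little else.* Given $He$, we can simulate readings as follows. Give row $j$ a total of $(He)_j+2\,\mathrm{Poisson}(A)$ independent tokens, each with loudness equal to its volume, and use (6). Let $S(y\mid He)$ be the resulting distribution.

To compare this with $P(y\mid e)$, condition on the numbers of column families. Suppose they contribute $u_j$ tokens to row $j$. The true token count then differs from the simulated one by shifting its Poisson variable by $h=\lfloor u_j/2\rfloor$. For $N$ Poisson with mean $A$, this costs relative entropy

$$E\sum_{i=1}^h\log\frac{N+i}{A}\le\frac{h^2}{A},$$

by Jensen's inequality. Given all the counts and sizes, each log-loudness is shifted by $\log W$, which costs at most $|\log W|/L$. By the chain rule, convexity, data processing and Lemma 5.1,

$$E\log\frac{P(Y\mid e)}{S(Y\mid He)}\le C\ell\Big(\frac1A+\frac{1+A}{L}\Big),$$

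where $C$ depends only on $k$, $p$ and $\kappa$. Choose $A$ and then $L$ so that this is at most $\eta\ell$, where $10\eta<c_0\log2$. The negative part of a log-likelihood ratio has expectation at most 1. By Markov's inequality, the set

$$\mathcal G=\{(e,y):\ e\in\mathcal L(y),\ \ P(y\mid e)\le \exp(10\eta\ell)\,S(y\mid He)\}$$

has probability at least $9/10-o(1)$.

*The reduction.* Suppose a polynomial-time monitor has average error at most $1/3$. Let $\rho(\cdot\mid y)$ be the distribution of the vector $e$ read from its output, and put $\tau(e,y)=\min\{\rho(e\mid y),P(e\mid y)\}$. For large $\ell$,

$$\sum_{(e,y)\in\mathcal G}P(y)\,\tau(e,y)\ge\frac23-\frac1{10}-o(1)\ge\frac12 .$$

Given $He$, simulate the readings and run the monitor. This recovers $e$ with probability at least

$$\sum_{\mathcal G}P(e)S(y\mid He)\rho(e\mid y)\ \ge\ \exp(-10\eta\ell)\sum_{\mathcal G}P(y)\,\tau(e,y)^2\ \ge\ \tfrac14\exp(-10\eta\ell)\,2^{-o(\ell)}.$$

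The last step is Cauchy–Schwarz, using the bound on $|\mathcal L(y)|$. With polynomially many bits of precision, a polynomial-size circuit can carry out the simulation with error much smaller than this probability. The circuit then succeeds with probability greater than $2^{-c_0\ell}$ for large $\ell$, contradicting Assumption 2.4. ∎

## 6 Conclusions and Speculations

Observations destroy the sufficiency of marginals, but separability remains useful in their presence. With noisy dynamics and sufficiently weak sensors, it makes the interactions created by evidence die out when $\kappa\lambda<1$. The whole posterior can then be sampled in polynomial time on typical evidence, including in a range where arbitrary evidence is NP-hard. Under the decoding assumption, this range cannot be enlarged past $\kappa\lambda=1$.

I have not been able to remove the logarithmic condition in Theorem 2.3(b). If both $\alpha$ and $\theta$ are constants, a large system may contain a few places where the evidence is not calm. I expect these places to form small clusters that could be treated separately, but I have no proof. The critical cases $\kappa=1$ and $\kappa\lambda=1$ are also open, as is the threshold for hardness on typical evidence when the variables are binary.

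Finally, separability entered the algorithm at just one point, where an averaged leg was replaced by a sum of legs in the previous slice. A nearly separable model would add small terms of higher degree to that sum. It would be interesting to know how far this extends the result toward the approximately separable models of [Pfe06].
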